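# Does an Easy Inner Maximization Make Stable Minimax Learners Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon$-stable minimax learner has primal risk generalization error $O(\epsilon)$ when the inner maximization is strongly concave, and $O(\sqrt\epsilon)$ when it is concave. Ozdaglar, Pattathil, Zhang and Zhang (2022) gave an $O(\sqrt\epsilon+1/\sqrt n)$ bound for the *primal gap* on nonconcave problems, under hypotheses that they derive from fast convergence of gradient ascent. We determine what fast convergence guarantees, independently of the dimension. With $\delta=\max\{\epsilon,1/n\}$, the worst-case generalization error of the primal gap is, up to constants, the optimization error of gradient ascent after $\Theta(\log(1/\delta))$ steps. Under the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, this is $\delta^{\Theta(1/\kappa)}$. Under the gradient domination inequality of concave functions, it is $\Theta(1/\log(1/\delta))$. The lower bounds hold for deterministic learners that minimize the empirical primal risk exactly, on smooth problems whose population objective is gradient dominated everywhere. In contrast, if every *empirical* inner problem is PL, we prove the bound $(1+\kappa)\epsilon+3\kappa/n$, without concavity or uniqueness of maximizers.

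## 1 Introduction

Generative adversarial networks, robust learning and policy evaluation all lead to problems of the form

$$\min_{w\in W}\max_{\theta\in\Theta}\ E_{z\sim P_z}f(w,\theta;z).\tag{1}$$

A learner has only $n$ samples from $P_z$, so a solution of the training problem is useful only if it generalizes. Algorithmic stability is the standard way to prove this without dependence on the dimension. In (1), however, stability of the model $w$ does not settle the matter. The model is tested against a maximizer that responds to it, and the response can amplify whatever the model has retained about the sample.

For a strongly concave inner problem, the amplification is of the order of the condition number [Farnia and Ozdaglar, 2021; Lei et al., 2021]. Ozdaglar et al. [2022] introduced the primal gap and proved a square-root bound for concave inner problems. They extended the bound to nonconcave problems that have sufficiently regular approximate maximizers, and proposed fast convergence of gradient ascent as a sufficient condition. This extension matters because maximizers in applications are rarely concave. In optimization theory, gradient domination inequalities such as the PL condition often replace concavity at little cost. We ask whether the same holds for generalization:

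> *How well do stable minimax learners generalize when gradient ascent solves the inner problem quickly?*

**Contributions.** Let $\rho(t)$ be the error that gradient domination guarantees after $t$ steps of gradient ascent, and let $\delta=\max\{\epsilon,1/n\}$. Our main result, Theorem 3, places the worst-case generalization error of the primal gap between

$$c\,\rho\big(C\log\tfrac1\delta\big)\qquad\text{and}\qquad 8\,\rho\big(\tfrac12\log\tfrac1\delta\big),$$

where $c$ and $C$ are universal constants. The lower bound rests on two examples.

- In the first, which is our main construction, the population objective is gradient dominated everywhere. Yet *every* nearly optimal response to a stable model memorizes a constant fraction of the sample.
- In the second, the population objective is strongly concave and gradient ascent solves every empirical problem quickly. Yet the maximizer overfits.

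Consequently, the constants in the nonconcave square-root bound of Ozdaglar et al. [2022] cannot be controlled by smoothness and convergence rates. We also show that imposing the PL condition on the empirical objectives restores a rate linear in $\epsilon$ and $1/n$ (Theorem 4).

| Reference | Inner problem | Metric | Rate |
|---|---|---|---|
| Lei et al. [2021] | strongly concave population | PR | $O(\kappa\epsilon)$ |
| Ozdaglar et al. [2022] | concave, bounded capacities | PG | $O(\sqrt\epsilon+1/\sqrt n)$ |
| Ozdaglar et al. [2022] | regular approximate maximizers | PG | $O(\epsilon+\sqrt{\lambda_p\epsilon}+\sqrt{\lambda_e/n})$ |
| This work (Theorem 3) | PL population | PG | $\delta^{\Theta(1/\kappa)}$ |
| This work (Theorem 3) | dominated population, $0<p\le1$ | PG | $\Theta_p\big(\min\{1,\kappa/\log\frac1\delta\}^{1/p}\big)$ |
| This work (Theorem 4) | PL empirical objectives | PG | $O(\kappa\epsilon+\kappa/n)$ |

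*Table 1: Generalization error of $\epsilon$-stable learners for the primal risk (PR) and the primal gap (PG). Theorem 3 also assumes that gradient ascent attains the rate $\rho$ on the empirical problems at an optimal model. The constants $\lambda_p,\lambda_e$ are discussed in Section 3.4.*

### 1.1 Related work

**Optimization under gradient domination.** The PL condition gives linear convergence of gradient methods [Karimi et al., 2016] and is a standard assumption on the inner problem of (1) [Nouiehed et al., 2019]. Yue et al. [2023] and Pan and Li [2026] prove oracle lower bounds for PL minimization and nonconvex-PL minimax optimization, building on the chain functions of Carmon et al. [2020]. From this line we borrow the idea of a chain with slowly decreasing scales. Those results limit how quickly a solution can be found. Our argument must instead control the information contained in every solution.

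**Generalization of minimax learners.** Stability analysis goes back to Bousquet and Elisseeff [2002] and Hardt et al. [2016]. Beyond the works in Table 1, Bassily et al. [2023] obtain nearly optimal strong duality gaps for convex-concave problems. Zhang et al. [2024] and Zhu et al. [2024] study gradients of the primal function under concavity or strong concavity, and Zeng et al. [2026] treat biased stochastic gradients. Lei et al. [2021] consider a two-sided PL condition, but their primal risk bound also assumes strong concavity. We know of no earlier matching bounds in terms of stability for gradient dominated inner problems.

**Generalization in minimization.** Charles and Papailiopoulos [2018] and Lei and Ying [2021] prove generalization bounds when the empirical risk is PL. Theorem 4 is a minimax counterpart of these. Our losses use sample-dependent coordinate projections, as in Shalev-Shwartz et al. [2010]. Our second example stores the sample in an iterate and then decodes it, a device used by Schliserman et al. [2024] for nonsmooth convex losses.

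## 2 Preliminaries

All spaces are finite-dimensional and Euclidean. Matrices carry the Frobenius norm unless stated otherwise. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\kappa_0$ is a sufficiently large universal constant.

### 2.1 Problem formulation

For an i.i.d. sample $S=(z_1,\dots,z_n)$, write $r(w,\theta)=E_zf(w,\theta;z)$ and $r_S(w,\theta)=\frac1n\sum_if(w,\theta;z_i)$.

**Definition 1 (Primal risk and primal gap).** The population and empirical primal risks are $r(w)=\max_\theta r(w,\theta)$ and $r_S(w)=\max_\theta r_S(w,\theta)$. The primal gaps are $\Delta(w)=r(w)-\min_Wr$ and $\Delta_S(w)=r_S(w)-\min_Wr_S$. A learner $A$ with output $(w_S^A,\theta_S^A)$ has generalization errors

$$\zeta^P_{gen}(A)=E[r(w_S^A)-r_S(w_S^A)],\qquad \zeta^{PG}_{gen}(A)=E[\Delta(w_S^A)-\Delta_S(w_S^A)].$$

The difference $\zeta^{PG}_{gen}-\zeta^P_{gen}=E[\min_Wr_S-\min_Wr]$ is called the *Primal Min Error*.

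**Assumption 1.** $W$ is convex and compact. $\Theta$ is convex and closed, contains $0$, and the maxima over it are attained. For every $z$, both $f(\cdot,\cdot;z)$ and its gradient are $1$-Lipschitz on $W\times\Theta$ for the distance $\|w-w'\|+\|\theta-\theta'\|$. Finally, $r(w)-r(w,0)\le1$ for all $w$.

**Definition 2 (Gradient domination).** Let $p\in[0,1]$ and $\kappa\ge1$. A function $g$ on $\Theta$ is *$(p,\kappa)$-dominated* if, for every $\theta\in\Theta$,

$$\theta+\nabla g(\theta)\in\Theta\qquad\text{and}\qquad\|\nabla g(\theta)\|^2\ge\frac2\kappa\Big(\max_\Theta g-g(\theta)\Big)^{1+p}.$$

The first condition says that the constraint never obstructs a gradient step. For $p=0$, the second is the PL condition with condition number $\kappa$. For $p=1$, it holds for every concave function, with $\kappa=2\,\mathrm{diam}(\Theta)^2$.

By *gradient ascent* we mean projected gradient ascent with stepsize $1$, started at $0$. Its rate on dominated objectives is

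$$\rho(t)=(1+pt/\kappa)^{-1/p}\quad(p>0),\qquad\rho(t)=e^{-t/\kappa}\quad(p=0).$$

This function is convex and solves $-\rho'=\rho^{1+p}/\kappa$. Hence, for $t,t'\ge0$,

$$\rho(t+t')\ge e^{-t'/\kappa}\rho(t),\qquad\text{and so}\qquad\rho\big(t+C\log(2\kappa)\big)\ge e^{-C}\rho(t).\tag{2}$$

**Assumption 2.** For every $w\in W$, the function $r(w,\cdot)$ is $(p,\kappa)$-dominated.

**Assumption 3.** For some $w^*\in\arg\min_Wr$, every $S$ and every $t$, the $t$-th iterate of gradient ascent on $r_S(w^*,\cdot)$ has value at least $r_S(w^*)-\rho(t)$.

For $p=0$, these assumptions give the two linear convergence hypotheses of Ozdaglar et al. [2022, Lemma 2, parts 2 and 4], the second at the model $w^*$ where it is used.

### 2.2 Stability of algorithms

**Definition 3.** Two samples are *neighbors* if they differ in one position. A learner is *$\epsilon$-stable* if $E_A\|w_S^A-w_{S'}^A\|\le\epsilon$ and $E_A\|\theta_S^A-\theta_{S'}^A\|\le\epsilon$ for all neighbors $S,S'$.

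Both generalization errors depend only on $w_S^A$. The learners in our examples output $\theta_S^A=0$.

## 3 Generalization under Gradient Domination

We present the two examples first and then match them with an upper bound. The proofs are in the appendices. Throughout, $q:\mathbb R\to[0,1]$ is a fixed smooth nonincreasing function with $q=1$ on $(-\infty,0]$ and $q=0$ on $[1,\infty)$.

### 3.1 Stable learners can overfit against a dominated maximizer

The model $w$ will encode a unit vector $u$ that depends weakly on each sample point. At level $k$, the maximizer must hold a tensor with $2^k$ factors, many of which agree with $u$. The *fraction* of agreeing factors varies smoothly with $u$, uniformly in $k$. This fraction is the single-clone figure of merit from quantum cloning [Keyl and Werner, 1999].

Two facts drive the construction. The tensor square of a successful level gives a direction of progress for the next level, which yields gradient domination. After logarithmically many levels, any successful tensor reveals a constant fraction of the sample.

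**Example 1 (A chain of tensor squares).** The parameters are scales $s_1\ge\dots\ge s_K>0$ with $\sum_ks_k^2\le1$, and an integer $1\le k_0\le K$ with $m:=2^{k_0}\le n$. Put

$$R=\Big(\sum_ks_k^{2/3}\Big)^{3/2},\qquad a_k=\frac{1}{2R^{2/3}}\sum_{j\le k}s_j^{2/3},\qquad\gamma=\frac{c_1}2\sum_{k=k_0}^Ks_k^2,\qquad c_1=\frac1{20736}.$$

Thus $0=a_0<\dots<a_K=1/2$.

*Data and learner.* Let $z$ be uniform on a set $Z$ of size $2^{K+1}n/c_1$. Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_m$, each of size at least $n/(2m)$. A *letter* is a pair $(j,\xi)$ with $\xi\in Z^{I_j}$. It *mentions* $z$ if $z$ is an entry of $\xi$. Let $\mathcal L$ be the set of letters, and let $\mathcal L_S$ consist of the $m$ letters $(j,(z_i)_{i\in I_j})$. The set $W$ is the ball of radius $R$ about $0$ in $\mathbb R^{\mathcal L}$. The learner outputs

$$w_S=\frac R{\sqrt m}\sum_{l\in\mathcal L_S}e_l.$$

It is $R\sqrt{2/m}$-stable.

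*Tensors.* Let $H_0=\mathbb R^{\mathcal L\cup\{*\}}$, where the extra symbol $*$ mentions nothing. Let $H_k=H_{k-1}\otimes H_{k-1}$. An element of $H_k$ is both a matrix on $H_{k-1}$ and a vector indexed by words of length $2^k$. Let $M_{k,z}$ project onto the words in which some letter mentions $z$. Define a unit vector $u\in H_0$, operators $D_k$ on $H_k$, and operators $Q_k$ on $H_{k-1}$ by

$$u=\frac{(2Rw,\ R^2-\|w\|^2)}{R^2+\|w\|^2},\qquad D_0=I-uu^\top,$$

$$D_k=\tfrac12(D_{k-1}\otimes I+I\otimes D_{k-1}),\qquad Q_k=q\Big(\frac{D_{k-1}-a_{k-1}I}{a_k-a_{k-1}}\Big).$$

*The chain.* The maximizer's variable is $\theta=(\theta_0,\dots,\theta_K)$. Here $\theta_0=\sqrt\gamma\,\tau$ is a scalar and $\theta_k=s_kX_k$, where $X_k\in H_k$ is a symmetric matrix. Write $X=X_+-X_-$ for the spectral decomposition into positive and negative parts. Set

$$x_k=\frac{X_k}{\sqrt{1+\|X_k\|^2}},\qquad y_0=u,\qquad y_k=Q_kx_kQ_k.$$

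Regarding $y_{k-1}$ as a vector of $H_{k-1}$, define

$$v_k=1+\frac{\|X_k\|^4}{64}+2\|(X_k)_-\|^2-\|Q_kX_kQ_k\|^2-\frac1{16}\,y_{k-1}^\top X_ky_{k-1}.$$

With $\psi(v)=(1+v_+^2)^{1/4}-1$, let

$$F(w,\theta)=\sum_{k=1}^Ks_k^2\,\psi(v_k),\qquad\Lambda(\theta;z)=\sum_{k=k_0}^Ks_k^2\,\|M_{k,z}x_k\|^2.$$

*The loss.* With $\lambda=\|w\|^2/R^2$ and $\bar\Lambda(\theta)=E_z\Lambda(\theta;z)$, set

$$f(w,\theta;z)=\beta\Big[\frac\gamma4\lambda^2-F(w,\theta)-\frac\gamma2(\tau-\lambda)^2-\tau\lambda\big(\Lambda(\theta;z)-\bar\Lambda(\theta)\big)\Big].\tag{3}$$

The domain is $\Theta=\{0\le\tau\le1,\ \|X_k\|\le B_0\text{ for all }k\}$. The universal constants $\beta$ and $B_0$ are fixed in Appendix B.

**Theorem 1.** *Let $p\in[0,1]$, $\kappa\ge\kappa_0$, $\epsilon\in(0,1]$ and $n\ge C(\kappa+\log\frac1\epsilon)^2/\epsilon^2$. For suitable parameters, Example 1 satisfies Assumptions 1–3 and its learner is $\epsilon$-stable. Moreover, for every sample $S$,*

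$$\Delta_S(w_S)=0,\qquad r(w_S)-r_S(w_S)=2\Delta(w_S),\qquad\Delta(w_S)\ge c\,\rho\big(C\log\tfrac1\epsilon\big).$$

**Remark 1.** The lower bound does not decay as $n\to\infty$. For $p=0$, the proof establishes the population PL inequality on the whole Euclidean space, so the inequality does not rely on the choice of $\Theta$.

### 3.2 A rapidly converging maximizer can overfit

The second example concerns the Primal Min Error. Gradient ascent first computes the empirical distribution. This perturbs one coordinate, which is stable for the population objective and unstable for the empirical one.

**Example 2.** Let $z$ be uniform on a set $Z$ of size $8n$, and let $\bar\pi\in\mathbb R^Z$ be its distribution. Let $\mathcal T\subset\mathbb R^Z$ be the set of empirical distributions of $n$ points. Put $N=4n$ and choose $s\in[2/N,1]$.

The maximizer's variable is $\theta=(x,y)\in\mathbb R^Z\times\mathbb R^{\mathcal T}$. Let $M_z$ project onto the coordinates $\pi\in\mathcal T$ with $\pi(z)>0$. Define $\phi$ on $\mathbb R$ and $h$ on $[0,\infty)$ by $\phi(0)=h(0)=0$, $\phi'(t)=(1-|t|)_+$ and $h'(t)=\min\{2t,s\}$. Set

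$$V(\theta)=\frac a{N^2}\sum_{\pi\in\mathcal T}q\big(4N\|x-\pi\|-1\big)\,\phi(Ny_\pi),$$

$$g(\theta;z)=\tfrac12\|x-e_z\|^2+\tfrac12\|y\|^2-h(\|M_zy\|)-V(\theta).$$

Let $W=[0,1]$, and let $\Theta$ be the ball of radius $3$ about $(\bar\pi,0)$. With $g^*=\frac12(1-\|\bar\pi\|^2)$, the loss is

$$f(w,\theta;z)=\beta\Big[\frac{s^2}8w-(2-w)\big(g(\theta;z)-g^*\big)\Big].$$

The universal constants $a$ and $\beta$ are fixed in Appendix C.

**Theorem 2.** *Let $p\in[0,1]$, $\kappa\ge\kappa_0$ and $n\ge1$. For a suitable $s$, Example 2 satisfies Assumptions 1–3. Its population objective is strongly concave in $\theta$, and the rate in Assumption 3 holds at every $w$. For every $S$, the unique minimizer of the empirical primal risk is $w=1$, and $\Delta(1)\ge c\,\rho(C\log n)$.*

### 3.3 The worst-case relationship between generalization and stability

The upper bound uses the virtual algorithm argument of Ozdaglar et al. [2022], with the expansion of each nonconcave gradient step taken into account.

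**Lemma 1.** *Let $A$ be $\epsilon$-stable and let $t\ge0$ be an integer. Under Assumptions 1 and 2, $\zeta^P_{gen}(A)\le\rho(t)+2^t\epsilon$. Under Assumptions 1 and 3, the Primal Min Error is at most $\rho(t)+2^{t+1}/n$.*

The factor $2^t$ limits this argument to logarithmically many steps. The two examples show that no argument can avoid this limit.

**Theorem 3.** *Let $p\in[0,1]$, $\kappa\ge\kappa_0$, $\epsilon\in[0,1]$, $n\ge1$ and $\delta=\max\{\epsilon,1/n\}$. Then*

$$c\,\rho\big(C\log\tfrac1\delta\big)\ \le\ \sup\zeta^{PG}_{gen}(A)\ \le\ 8\,\rho\big(\tfrac12\log\tfrac1\delta\big),$$

*where the supremum is over all problems satisfying Assumptions 1–3 and all $\epsilon$-stable learners. The lower bound holds even for deterministic learners that minimize the empirical primal risk exactly.*

For $p=0$, the supremum lies between $c\,\delta^{C/\kappa}$ and $8\,\delta^{1/(2\kappa)}$. Guaranteeing even a small constant error therefore requires $\epsilon\le e^{-\Omega(\kappa)}$ and $n\ge e^{\Omega(\kappa)}$.

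For fixed $p>0$, the two bounds agree up to a constant factor. At $p=1$, gradient ascent has the same $O(1/t)$ rate as on concave functions, but the generalization error is $\Theta(\min\{1,\kappa/\log\frac1\delta\})$.

### 3.4 Revisiting the square-root bound

Ozdaglar et al. [2022, Assumptions 5 and 6] require two kinds of $\eta$-approximate maximizers, for every $\eta>0$. The population one is $(\lambda_p/\eta)$-Lipschitz in $w$, and the empirical one is $\lambda_e/(n\eta)$-stable. Their Lemma 3 and Theorem 4 then bound $\zeta^P_{gen}$ by $O(\epsilon+\sqrt{\lambda_p\epsilon})$ and the Primal Min Error by $O(\sqrt{\lambda_e/n})$. Our results do not affect these conditional statements.

Their Lemma 2 derives the two assumptions from linear convergence of gradient ascent. Take $p=0$ and fix $\kappa$ large enough that Theorems 1 and 2 give errors at least $c\,\epsilon^{1/4}$ and $c\,n^{-1/4}$. The Lipschitz constant, smoothness constant, stepsize and convergence rate are then the same for all $\epsilon$ and $n$. Hence neither $\lambda_p$ nor $\lambda_e$ can be bounded by any function of these quantities.

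## 4 Comparison of Population and Empirical PL Conditions

Strong concavity of the population objective alone gives $\zeta^P_{gen}\le(1+\kappa)\epsilon$ [Lei et al., 2021, Theorem 1(b)]. By Theorem 1, the population PL condition does not. The PL condition does give a linear rate when it holds for the empirical objectives.

**Theorem 4.** *Suppose Assumption 1 holds and $r_S(w,\cdot)$ is $(0,\kappa)$-dominated for every $w$ and every sample $S$ of size $n$. Then every $\epsilon$-stable learner satisfies*

$$\zeta^P_{gen}(A)\le(1+\kappa)\epsilon+\frac\kappa n,\qquad\zeta^{PG}_{gen}(A)\le(1+\kappa)\epsilon+\frac{3\kappa}n.$$

The proof compares optimal values on neighboring samples and never constructs a stable maximizer. In particular, irregularity of best responses would not by itself imply poor generalization. Theorem 1 needs the stronger property that all good responses memorize the sample. Theorem 2 shows that the hypothesis of Theorem 4 cannot be weakened to linear convergence from the initialization.

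**Remark 2.** The proof uses Lipschitz continuity of $f$ only through the differences $f(\cdot,\cdot;z)-f(\cdot,\cdot;z')$. It therefore also covers unconstrained objectives with quadratic growth, provided these differences are $2$-Lipschitz.

## 5 Conclusions

Gradient domination of the population objective is a poor substitute for concavity in stability bounds. In the worst case, only logarithmically many steps of gradient ascent count toward generalization. The PL condition on the empirical objectives avoids this loss.

Our examples have very large dimension, and their gradients are Lipschitz but not differentiable. It remains open whether the same rates occur in polynomial dimension or for the iterates of gradient descent-ascent. We have also not determined the constant in the exponent $\Theta(1/\kappa)$.

## A Existing Related Results

**Lemma 2** ([Hardt et al., 2016, Theorem 2.2]). *Let $S\mapsto\xi_S\in W\times\Theta$ be a possibly randomized map. Suppose $E|f(\xi_S;z)-f(\xi_{S'};z)|\le\epsilon'$ for all $z$ and all neighbors $S,S'$. Then $|E[r(\xi_S)-r_S(\xi_S)]|\le\epsilon'$.*

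## B Analysis of Example 1

The operator $I-D_k$ is the average of $2^k$ projections, the $i$-th of which applies $uu^\top$ to the $i$-th tensor factor. Let $\Pi_k$ be the spectral projection of $D_k$ on $[0,a_k]$, and let $U_k$ be its range. Then

$$u\in U_0,\qquad Q_k\Pi_{k-1}=\Pi_{k-1},\qquad Q_kXQ_k\in U_k\quad\text{for all }X\in H_k.\tag{4}$$

To see the last claim, note that the range of $Q_k$ is spanned by eigenvectors of $D_{k-1}$ with eigenvalues at most $a_k$. A tensor product of two such vectors is an eigenvector of $D_k$, with the mean of the two eigenvalues. In particular, $y_k\in U_k$ and $\|y_k\|\le1$.

### B.1 One link of the chain

By (4), the next lemma applies to $v_k$ with $(Q,\Pi,y)=(Q_k,\Pi_{k-1},y_{k-1})$.

**Lemma 3.** *Let $0\preceq Q\preceq I$, let $\Pi$ be an orthogonal projection with $Q\Pi=\Pi$, and let $y=\Pi y$ have norm at most $1$. For symmetric $X$, put*

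$$v=1+\tfrac1{64}\|X\|^4+2\|X_-\|^2-\|QXQ\|^2-\tfrac1{16}y^\top Xy,\qquad G=\nabla_Xv.$$

1. *We have $c(1+\|X\|)^4\le1+v_+\le C(1+\|X\|)^4$ and $\|G\|\le C(1+\|X\|)^3$. If $\|X\|\ge16$, then $v\ge1$.*
2. *If $v\ge0$ and $\|X\|\ge4$, then $\langle G,X\rangle\ge\|X\|^4/64$.*
3. *If $v\ge0$, then $\|G\|\ge\max\{\|\Pi X\Pi\|/4,\ \|y\|^2/16\}$.*
4. *If $v\le1/2$, then $\|QXQ\|^2\ge(1+\|X\|^2)/9$.*

*Proof.* The function $\|X_-\|^2$ is the squared distance to the positive semidefinite cone. Its gradient is $-2X_-$, which is $2$-Lipschitz. With $\xi=\|X\|^2/16$,

$$G=\xi X-4X_--2Q^2XQ^2-\tfrac1{16}yy^\top.$$

Part 1 follows from the formulas for $v$ and $G$, using $v\ge1+\|X\|^4/64-\|X\|^2-\|X\|/16$.

For part 2,

$$\langle G,X\rangle=2(v-1)+\frac{\|X\|^4}{32}+\frac{y^\top Xy}{16}\ge\frac{\|X\|^4}{32}-2-\frac{\|X\|}{16}\ge\frac{\|X\|^4}{64}.$$

If $\|X\|\ge4$, this gives $\|G\|\ge\|X\|/4\ge1$, which implies part 3. If $\|X\|<4$, then $\xi<1$ and

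$$-\Pi G\Pi=(2-\xi)\,\Pi X_+\Pi+(2+\xi)\,\Pi X_-\Pi+\tfrac1{16}yy^\top.$$

The three summands are positive semidefinite, so their pairwise inner products are nonnegative. Therefore

$$\|G\|^2\ge\|\Pi X_+\Pi\|^2+\|\Pi X_-\Pi\|^2+\frac{\|y\|^4}{256}\ge\|\Pi X\Pi\|^2+\frac{\|y\|^4}{256},$$

which completes part 3.

For part 4, let $t=\|X\|^2$. A discriminant computation gives $\frac12+\frac{t^2}{64}\ge\frac{1+t}7$. Hence

$$\|QXQ\|^2\ge\frac12+\frac{t^2}{64}-\frac{\sqrt t}{16}\ge\Big(\frac17-\frac1{32}\Big)(1+t)\ge\frac{1+t}9.\qquad\square$$

### B.2 The population landscape

In Lemmas 4 and 5, $w$ and $\theta$ range over their entire ambient spaces. No constant depends on the dimension, on $K$, or on the scales.

**Lemma 4.** *The gradient of $F$ in $(w,\theta)$ is $C$-Lipschitz.*

*Proof.* Write $q'(t)=\int\varphi(\xi)e^{i\xi t}d\xi$, where $\varphi$ is a Schwartz function. For symmetric $B$,

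$$q(B)=I+\int\varphi(\xi)\,\frac{e^{i\xi B}-I}{i\xi}\,d\xi.$$

The derivative of $B\mapsto e^{i\xi B}$ in a direction $B'$ is $i\xi\int_0^1e^{it\xi B}B'e^{i(1-t)\xi B}dt$. Its first and second derivatives are therefore bounded by $|\xi|$ and $\xi^2$ in operator norm. So $B\mapsto q(B)$ has first and second derivatives bounded by $C$ in operator norm, in every dimension.

The derivatives of $u$ in $w$ of orders $j=1,2$ are bounded by $C/R^j$. The same holds for $D_k$ in operator norm, because $D_k$ is an average of copies of $D_0$. Put $\omega_k=R(a_k-a_{k-1})$. Then

$$R\ge\omega_1\ge\dots\ge\omega_K,\qquad\sum_ks_k^2/\omega_k^2=4.$$

As functions of $J_k(w,\theta):=(w/\omega_k,X_{k-1},X_k)$, the operator $Q_k$ and the vector $y_{k-1}$ thus have first and second derivatives bounded by $C$. Here $X_0$ is omitted when $k=1$.

In these variables, $\nabla v_k$ has norm at most $C(1+\|X_k\|)^3$ and local Lipschitz constant at most $C(1+\|X_k\|)^2$. By Lemma 3(1),

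$$0\le\psi'(v_k)\le C(1+\|X_k\|)^{-2},\tag{5}$$

and the local Lipschitz constant of $\psi'$ at $v_k$ is at most $C(1+\|X_k\|)^{-6}$. By the product rule, $\psi(v_k)$ has a $C$-Lipschitz gradient in these variables.

Finally, the linear maps $J_k$ satisfy $\sum_ks_k^2\|J_k(w,\theta)\|^2\le4\|w\|^2+2\|\theta\|^2$. For points $\xi,\xi'$ and a direction $\eta$, Cauchy–Schwarz now gives

$$\langle\nabla F(\xi)-\nabla F(\xi'),\eta\rangle\le C\sum_ks_k^2\|J_k(\xi-\xi')\|\,\|J_k\eta\|\le4C\|\xi-\xi'\|\,\|\eta\|.\qquad\square$$

**Lemma 5.** *At every $(w,\theta)$, either $F\le C\|\nabla_\theta F\|^2$, or there is an index $j$ with*

$$s_j^2\le C\|\nabla_\theta F\|^2\qquad\text{and}\qquad F\le C\|\nabla_\theta F\|^2+C\sum_{k>j}s_k^2.$$

*Proof.* **Step 1: later links cannot cancel earlier ones.** Let $G_k=\nabla_{X_k}v_k$ and $b_k=s_k\psi'(v_k)\|G_k\|$, with $b_{K+1}=0$. We have

$$\nabla_{\theta_k}F=s_k\psi'(v_k)G_k+\frac{s_{k+1}^2}{s_k}\,\psi'(v_{k+1})\nabla_{X_k}v_{k+1},\tag{6}$$

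where the last term is absent for $k=K$. The map $X_k\mapsto y_k$ is $1$-Lipschitz with values in $U_k$. Its derivative $\dot y$ in a unit direction therefore lies in $U_k$ and has norm at most $1$. The corresponding derivative of $v_{k+1}$ is $-\frac18\dot y^\top X_{k+1}y_k$. Hence

$$\|\nabla_{X_k}v_{k+1}\|\le\tfrac18\|\Pi_kX_{k+1}\Pi_k\|.\tag{7}$$

When $\psi'(v_{k+1})\ne0$, Lemma 3(3) bounds this by $\|G_{k+1}\|/2$. Since $s_{k+1}\le s_k$, we obtain $b_k\le\|\nabla_{\theta_k}F\|+b_{k+1}/2$. Taking Euclidean norms over $k$ gives

$$\sum_kb_k^2\le4\|\nabla_\theta F\|^2.\tag{8}$$

**Step 2: the first unfinished link has a large gradient.** Write $\alpha=1+\psi(v)$. Then $\psi(v)=v_+^2/((\alpha+1)(\alpha^2+1))$ and $\psi'(v)^2=v_+^2/(4\alpha^6)$, so $\psi\le4\alpha^3(\psi')^2$. By Lemma 3(1),

$$\psi(v_k)\le C(1+\|X_k\|)^6\,\psi'(v_k)^2.$$

Call $k$ *guided* if $\|y_{k-1}\|\ge1/3$ or $\|X_k\|\ge4$. If $k$ is guided and $v_k>0$, Lemma 3(2–3) gives $\|G_k\|\ge c(1+\|X_k\|)^3$. Thus every guided $k$ satisfies $s_k^2\psi(v_k)\le Cb_k^2$. Every other $k$ has $\|X_k\|<4$, and hence $\psi(v_k)\le C$.

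The index $1$ is guided. By Lemma 3(4), $v_k\le1/2$ implies that $k+1$ is guided. If $v_k\le1/2$ for all $k$, then (8) gives the first alternative. Otherwise, let $j$ be the first index with $v_j>1/2$. All $k\le j$ are guided, and in particular $s_j^2\psi(1/2)\le Cb_j^2$. Together with (8), this gives the second alternative. $\square$

**Lemma 6.** *There are universal constants $B_0$ and $\eta_0>0$ such that $\theta-\eta\nabla_\theta F\in\Theta$ for all $w$, all $\theta\in\Theta$ and all $\eta\in[0,\eta_0]$. On $W\times\Theta$ we have $F\le C$ and $\|\nabla F\|\le C$. Moreover, $\min_\Theta F(w,\cdot)=0$ for every $w$.*

*Proof.* A step replaces $X_k$ by $X_k-\eta d_k$, where $d_k=\nabla_{\theta_k}F/s_k$. By (5)–(7), $\|d_k-\psi'(v_k)G_k\|\le C$. By Lemma 3(1), $\psi'(v_k)\ge c\|X_k\|^{-2}$ whenever $\|X_k\|\ge16$. With (5) and Lemma 3(1–2), it follows that

$$\|d_k\|\le C(1+\|X_k\|),\qquad\langle d_k,X_k\rangle\ge c\|X_k\|^2-C.$$

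So there are universal $c',C',\eta_0$ with $c'\eta_0\le1$ such that, for $\eta\le\eta_0$,

$$\|X_k-\eta d_k\|^2\le(1-c'\eta)\|X_k\|^2+C'\eta.$$

Taking $B_0^2=C'/c'$ proves the first claim.

On $\Theta$, each $\psi(v_k)$ is bounded, so $F\le C$. Since $F\ge0$ on the whole space, Lemma 4 gives $\|\nabla F\|^2\le CF$. Finally, small gradient steps are feasible, so a minimizer of $F(w,\cdot)$ on the compact set $\Theta$ has $\nabla_\theta F=0$. Lemma 5 then forces $F=0$. $\square$

### B.3 Every good response memorizes the sample

**Lemma 7.** *For every $S$ and every $\theta$,*

$$F(w_S,\theta)+\frac1n\sum_i\Lambda(\theta;z_i)\ge2\gamma.$$

*Proof.* Fix $w=w_S$, so that $u=m^{-1/2}\sum_{l\in\mathcal L_S}e_l$. It suffices to show, for each $k\ge k_0$, that

$$\psi(v_k)+\frac1n\sum_i\|M_{k,z_i}x_k\|^2\ge c_1.$$

Since $\psi(1/2)>c_1$, we may assume $v_k\le1/2$. The operator $Q_k\otimes Q_k$ is a symmetric contraction with range in $U_k$. So Lemma 3(4) gives

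$$\|\Pi_kx_k\|\ge\|y_k\|\ge1/3.\tag{9}$$

Put $N=2^k\ge m$ and $\alpha=1/288$. Call a word *poor* if it contains at most $\alpha m$ distinct letters of $\mathcal L_S$. Let $x\in H_k$ be supported on poor words. For a word $\sigma$ of length $N-1$, let $\sigma^{i,l}$ be the word obtained by inserting $l$ at position $i$. Then

$$\langle x,(I-D_k)x\rangle=\frac1N\sum_{i=1}^N\sum_\sigma\frac1m\Big(\sum_{l\in\mathcal L_S}x(\sigma^{i,l})\Big)^2.$$

Only poor $\sigma$ contribute. Split the inner sum according to whether $l$ occurs in $\sigma$. The two parts have at most $\alpha m$ and $m$ terms, respectively. By Cauchy–Schwarz,

$$\frac1m\Big(\sum_{l\in\mathcal L_S}x(\sigma^{i,l})\Big)^2\le2\alpha\sum_{l\in\mathcal L_S,\ l\in\sigma}x(\sigma^{i,l})^2+2\sum_{l\in\mathcal L_S,\ l\notin\sigma}x(\sigma^{i,l})^2.$$

As $i$ and $\sigma$ vary, a given poor word appears at most $N$ times in the first sum. It appears in the second sum once for each letter of $\mathcal L_S$ that it contains exactly once, hence at most $\alpha m\le\alpha N$ times. Therefore $\langle x,(I-D_k)x\rangle\le4\alpha\|x\|^2$. Since $a_k\le1/2$, we have $\Pi_k\preceq2(I-D_k)$, and so

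$$\|\Pi_kx\|\le\sqrt{8\alpha}\,\|x\|=\|x\|/6.\tag{10}$$

Write $x_k=x'+x''$, where $x'$ is the part supported on poor words. By (9), (10) and $\|x'\|\le1$, we have $\|x''\|\ge1/6$. A word that is not poor contains the letters of more than $\alpha m$ blocks of $S$. It therefore mentions $z_i$ for at least $\alpha n/2$ indices $i$. Hence

$$\frac1n\sum_i\|M_{k,z_i}x_k\|^2\ge\frac\alpha2\|x''\|^2\ge\frac1{576\cdot36}=c_1.\qquad\square$$

### B.4 Proof of Theorem 1

**Step 1: regularity.** On $W\times\Theta$,

$$0\le\Lambda\le C\gamma,\qquad\|\nabla\Lambda\|\le C\sqrt\gamma,\qquad\|\nabla^2\Lambda\|_{op}\le C.$$

We also have $R^2\ge\sum_ks_k^2\ge\gamma$. So the functions $\tau,\lambda\in[0,1]$ have gradients bounded by $C/\sqrt\gamma$ and Hessians bounded by $C/\gamma$. By the product rule and Lemmas 4 and 6, the bracket in (3) is bounded by $C$, is $C$-Lipschitz, and has a $C$-Lipschitz gradient. Fix a universal $\beta\le\min\{1,\eta_0\}$ for which Assumption 1 holds.

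The population objective is

$$r(w,\theta)=\beta\Big[\frac\gamma4\lambda^2-F-\frac\gamma2(\tau-\lambda)^2\Big].$$

A gradient step sends $\tau$ to $(1-\beta)\tau+\beta\lambda\in[0,1]$. With Lemma 6, this gives $\theta+\nabla_\theta r\in\Theta$ and $r(w)=\beta\gamma\lambda^2/4$. In particular, $w^*=0$.

**Step 2: the learner is an empirical minimizer.** Choosing $\theta$ with $\tau=0$ and $F=0$ shows that $r_S(w)\ge-\beta\gamma\lambda^2/4\ge-\beta\gamma/4$ for all $w$. At $w_S$ we have $\lambda=1$. A word mentions at most $2^Kn$ points of $Z$, so the choice of $|Z|$ gives $\bar\Lambda\le\gamma$. Using $F\ge\tau F$ and Lemma 7,

$$\frac{r_S(w_S,\theta)}\beta\le-\frac\gamma4+\tau\Big(\gamma+\bar\Lambda-F-\frac1n\sum_i\Lambda(\theta;z_i)\Big)\le-\frac\gamma4.$$

Consequently,

$$\Delta_S(w_S)=0,\qquad\Delta(w_S)=\beta\gamma/4,\qquad r(w_S)-r_S(w_S)=\beta\gamma/2.\tag{11}$$

**Step 3: parameters and stability.** Let $T\in[1,\kappa]$ be an integer, fixed in Step 4. Put $\tilde\rho(t)=\rho(\kappa t/T)$, so that $-\tilde\rho'=\tilde\rho^{1+p}/T$. Let $k_0$ be the least positive integer with $2(2k_0+T)^2\le2^{k_0}\epsilon^2$. Set

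$$K=2k_0+T,\qquad s_k^2=\tilde\rho(k-1)-\tilde\rho(k).$$

Then $\sum_ks_k^2\le1$. By convexity of $\tilde\rho$, the scales are nonincreasing and

$$\Big(\sum_{k>j}s_k^2\Big)^{1+p}\le\tilde\rho(j)^{1+p}\le Ts_j^2.\tag{12}$$

Hölder's inequality gives $R\le K$, so the learner's stability is at most $K\sqrt{2/m}\le\epsilon$. Minimality of $k_0$ gives $k_0\le C\log(2\kappa/\epsilon)$ and $m\le4K^2/\epsilon^2$. The hypothesis on $n$ therefore ensures $m\le n$.

**Step 4: gradient domination.** Put

$$e=F+\frac\gamma2(\tau-\lambda)^2,\qquad\Gamma^2=\|\nabla_\theta e\|^2=\|\nabla_\theta F\|^2+\gamma(\tau-\lambda)^2.$$

By Lemma 5 and (12), $e\le C\Gamma^2+C(T\Gamma^2)^{1/(1+p)}$. Since $\Gamma\le C$ on $\Theta$, we get $e^{1+p}\le C_1T\Gamma^2$ for a universal $C_1\ge1$. For $p=0$, the bound on $\Gamma$ is not needed, and the inequality holds on the whole space.

The population suboptimality is $\beta e$ and the gradient norm is $\beta\Gamma$. Assumption 2 therefore holds with $T=\lfloor\beta\kappa/(2C_1)\rfloor$. For $\kappa\ge\kappa_0$ we have $T\ge1$ and $\kappa/T\le C$.

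At $w^*=0$ the loss does not depend on $z$. So Assumption 3 follows from the population rate (13), proved in Appendix D.1.

**Step 5: the size of the gap.** We claim that $\tilde\rho(K)\le\tilde\rho(k_0)/2$. For $p=0$ this follows from $K\ge k_0+T$. For $p>0$ it follows from

$$1+pK/T=1+p+2pk_0/T\ge2^p(1+pk_0/T).$$

Hence, by (2),

$$\gamma\ge\frac{c_1}4\,\tilde\rho(k_0)\ge c\,\rho\big(C\log(2\kappa/\epsilon)\big)\ge c\,\rho\big(C\log(1/\epsilon)\big).$$

Together with (11), this proves the theorem. $\square$

## C Analysis of Example 2

**Proof of Theorem 2.**

**Step 1: the population problem.** Distinct points of $\mathcal T$ are at distance at least $1/n=4/N$. The summand of $V$ indexed by $\pi$ vanishes when $\|x-\pi\|\ge1/(2N)$. So at most one summand is active near any point, and $\nabla V$ is $Ca$-Lipschitz. Fix $a\le1$ so that $\nabla V$ is $\frac14$-Lipschitz.

The gradient of $h(\|\cdot\|)$ is $2$-Lipschitz, and $E_zM_z\preceq I/8$. Thus $\frac18\|y\|^2-E_zh(\|M_zy\|)$ is convex, and $E_zg(\cdot;z)$ is $\frac12$-strongly convex. The function $V$ vanishes near $(\bar\pi,0)$. This point is therefore stationary for $E_zg$, and it is the minimizer, with value $g^*$.

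The gradient of $g$ is $C$-Lipschitz, and $g$ and its gradient are bounded by $C$ on $\Theta$. Fix a universal $\beta\le1/4$ for which Assumption 1 holds and $\nabla_\theta r(w,\cdot)$ is $1$-Lipschitz on the whole space. Then $r(w,\cdot)$ is $\beta/2$-strongly concave. Its gradient step is nonexpansive and fixes the center of $\Theta$, so it preserves $\Theta$. After decreasing $\beta$, we may also assume $r(w)-r(w,\theta)\le1$ on $\Theta$. Assumption 2 then holds for all $\kappa\ge2/\beta$, and $r(w)=\beta s^2w/8$.

**Step 2: the empirical optimum.** Let $\pi_S$ be the empirical distribution of $S$, and let $g_S=\frac1n\sum_ig(\cdot;z_i)$. We have $h(\|M_zy\|)\le h(\|y\|)$ and $V\le a/(2N^2)$. The minimum of $t^2/2-h(t)$ is $-s^2/4$, attained at $t=s$. All these bounds are attained together at $(x,y)=(\pi_S,se_{\pi_S})$. Therefore

$$\min g_S=\frac12\big(1-\|\pi_S\|^2\big)-\frac{s^2}4-\frac a{2N^2}\le g^*-\frac{s^2}4.$$

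It follows that $r_S(w)=\beta[s^2w/8+(2-w)(g^*-\min g_S)]$ is strictly decreasing in $w$. Its unique minimizer is $w=1$, and $\Delta(1)=\beta s^2/8$.

**Step 3: the empirical trajectory.** Gradient ascent on $r_S(w,\cdot)$ is gradient descent on $g_S$ with stepsize $\eta=\beta(2-w)\in[\beta,1/2]$. We show by induction that $x$ stays on the segment $[0,\pi_S]$ and that $y=\sigma e_{\pi_S}$ with $\sigma\in[0,s]$. Such points lie in $\Theta$, so the projection is inactive.

Every $\pi\ne\pi_S$ exceeds $\pi_S$, and hence $x$, by at least $1/n$ in some coordinate. Thus only the summand of $V$ indexed by $\pi_S$ can be active. It gives $\nabla_xV=-\chi(x-\pi_S)$ with $0\le\chi\le1/4$. The other coordinates of $y$ remain zero, and the updates are

$$x^+-\pi_S=(1-\eta-\eta\chi)(x-\pi_S),$$

$$\sigma^+=\sigma+\eta\Big[\min\{\sigma,s-\sigma\}+a\,q\big(4N\|x-\pi_S\|-1\big)\big(\tfrac1N-\sigma\big)_+\Big].$$

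The first factor lies in $[0,1-\beta]$. Since $s\ge2/N$, we also have $\sigma\le\sigma^+\le s$. This completes the induction.

After $\lceil\beta^{-1}\log(4N)\rceil$ steps, $\|x-\pi_S\|\le1/(4N)$ and the cutoff equals $1$. One step later, $\sigma\ge\beta a/N$. From then on, $\sigma$ grows by a factor of at least $1+\beta$ per step until it reaches $s/2$. All of this happens by time $t_0=\lceil C_2\log N\rceil$, where $C_2$ is universal and does not depend on $s$.

Let $e_t$ be the suboptimality for $g_S$ after $t$ steps. At all times,

$$e_t\le\tfrac12e^{-2\beta t}+\frac{s^2}4+\frac a{2N^2}\le\tfrac12e^{-2\beta t}+\tfrac12s^2.$$

For $t\ge t_0$,

$$e_t=\tfrac12\|x-\pi_S\|^2+\tfrac12(s-\sigma)^2\le s^2e^{-2\beta(t-t_0)}.$$

**Step 4: the choice of $s$.** Take $s^2=\rho(t_0)$. For $\kappa\ge C_2+1$, (2) gives $s^2\ge1/N$, so $s\in[2/N,1]$ as required. For $\kappa\ge2/\beta$, the last two displays and (2) give $e_t\le\rho(t)$ for all $t$. The suboptimality for $r_S(w,\cdot)$ is $\eta e_t\le e_t$. This proves the rate in Assumption 3 at every $w$. Finally, (2) gives

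$$\Delta(1)=\beta\rho(t_0)/8\ge c\,\rho(C\log n).\qquad\square$$

## D Proofs in Section 3.3

### D.1 Proof of Lemma 1

Let $\theta^t(w)$ be the iterates of gradient ascent on $r(w,\cdot)$, and put $e_t=r(w)-r(w,\theta^t(w))$. Smoothness and Assumption 2 give $e_{t+1}\le e_t(1-e_t^p/\kappa)$. For $p>0$ and $e_{t+1}>0$, this implies $e_{t+1}^{-p}\ge e_t^{-p}+p/\kappa$. Since $e_0\le1$, for every $p\in[0,1]$ we obtain

$$r(w)-r(w,\theta^t(w))\le\rho(t).\tag{13}$$

By Assumption 1, each step at most doubles $\|w-w'\|+\|\theta^t(w)-\theta^t(w')\|$. Lemma 2 therefore applies to $\xi_S=(w_S^A,\theta^t(w_S^A))$ with $\epsilon'=2^t\epsilon$. Since $r_S(w_S^A)\ge r_S(\xi_S)$,

$$\zeta^P_{gen}(A)\le\rho(t)+E[r(\xi_S)-r_S(\xi_S)]\le\rho(t)+2^t\epsilon.$$

Next, let $\theta_S^t$ be the iterates on $r_S(w^*,\cdot)$. For neighbors $S,S'$,

$$\|\theta_S^{t+1}-\theta_{S'}^{t+1}\|\le2\|\theta_S^t-\theta_{S'}^t\|+2/n,$$

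so $\|\theta_S^t-\theta_{S'}^t\|\le2^{t+1}/n$. Assumption 3 and Lemma 2 give

$$E\min_Wr_S\le\rho(t)+E\,r_S(w^*,\theta_S^t)\le\rho(t)+\frac{2^{t+1}}n+r(w^*).\qquad\square$$

### D.2 Proof of Theorem 3

Put $t_*=\frac12\log(1/\delta)$ and apply Lemma 1 with $t=\lceil t_*\rceil$. By (2), $2^t\delta\le2e^{-t_*}\le2\rho(t_*)$. Hence

$$\zeta^{PG}_{gen}(A)\le2\rho(t)+3\cdot2^t\delta\le8\rho(t_*).$$

For the lower bound, the learner that outputs $w=1$ in Example 2 is $0$-stable. By Theorem 2, its error is at least $c\,\rho(C\log n)$. This suffices when $\epsilon\le1/n$.

Suppose now that $\epsilon>1/n$. If $n$ satisfies the hypothesis of Theorem 1, that theorem gives the claim. Otherwise $\log n\le4\log(1/\epsilon)+C\log(2\kappa)$, and the claim follows from Theorem 2 and (2). $\square$

## E Proofs in Section 4

**Proof of Theorem 4.** Every maximizer $\theta$ of $r_S(w,\cdot)$ is stationary, because a gradient step from it is feasible. We first record the effect of perturbing $w$ and of perturbing $S$.

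**Step 1: perturbing the model.** For every $w'$, some maximizer $\theta'$ of $r_S(w',\cdot)$ satisfies

$$\|\theta-\theta'\|\le\kappa\|w-w'\|.\tag{14}$$

This is a known consequence of the PL condition [Karimi et al., 2016; Nouiehed et al., 2019], and we include the argument. Run the gradient ascent flow of $r_S(w',\cdot)$ from $\theta$. It stays in $\Theta$, because its Euler steps of size at most $1$ do. While the suboptimality $e$ is positive,

$$\frac d{dt}\sqrt e\le-\frac{\|\nabla_\theta r_S\|}{\sqrt{2\kappa}}.$$

The length of the flow is therefore at most $\sqrt{2\kappa e(0)}\le\kappa\|\nabla_\theta r_S(w',\theta)\|\le\kappa\|w-w'\|$. Its limit is a maximizer, which proves (14).

**Step 2: perturbing the sample.** Let $\tilde S$ be obtained from $S$ by replacing a point $z$ with $z'$. Then $\|\nabla_\theta r_{\tilde S}(w,\theta)\|\le2/n$. The PL inequality for $r_{\tilde S}(w,\cdot)$ gives

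$$0\le r_{\tilde S}(w)-r_S(w)-\frac{f(w,\theta;z')-f(w,\theta;z)}n\le\frac{2\kappa}{n^2}.\tag{15}$$

This holds for *every* maximizer $\theta$ of $r_S(w,\cdot)$. Apply it at $(w,\theta)$ and at the pair $(w',\theta')$ from (14). The difference of primal risks $\Phi=r_{\tilde S}-r_S$ then satisfies

$$\Phi(w)-\Phi(w')\le\frac{2(1+\kappa)}n\|w-w'\|+\frac{2\kappa}{n^2}.\tag{16}$$

**Step 3: the primal risk.** Let $S'=(z_1',\dots,z_n')$ be an independent sample. Define

$$S_i=(z_1',\dots,z_i',z_{i+1},\dots,z_n),\qquad\Phi_i=r_{S_i}-r_{S_{i-1}}.$$

Let $S^{(i)}$ be $S$ with $z_i$ replaced by $z_i'$. Exchanging $z_i$ and $z_i'$ changes the sign of $\Phi_i$ and turns $S$ into $S^{(i)}$. By (16) and stability,

$$E\,\Phi_i(w_S^A)=\tfrac12E\big[\Phi_i(w_S^A)-\Phi_i(w_{S^{(i)}}^A)\big]\le\frac{(1+\kappa)\epsilon}n+\frac\kappa{n^2}.$$

Jensen's inequality gives $r(w)\le E_{S'}r_{S'}(w)$ for every $w$. Summing over $i$ therefore yields $\zeta^P_{gen}(A)\le(1+\kappa)\epsilon+\kappa/n$.

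**Step 4: the Primal Min Error.** Let $w^*$ minimize the population primal risk, and let $\theta_S$ maximize $r_S(w^*,\cdot)$. Apply the upper bound in (15) with $\tilde S=S^{(i)}$. Since $E\,r_{S^{(i)}}(w^*)=E\,r_S(w^*)$, taking expectations and summing over $i$ gives

$$E\,r_S(w^*)\le E\,r(w^*,\theta_S)+\frac{2\kappa}n\le r(w^*)+\frac{2\kappa}n.$$

The Primal Min Error is thus at most $2\kappa/n$. Adding the bound from Step 3 completes the proof. $\square$
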